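# Utility based hedging in incomplete markets: when can investors share a class of admissible strategies?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When wealth may become negative, the optimal hedge of a bounded claim is found in a class of strategies which depends on the investor's utility function. We show that this dependence cannot in general be removed. We work with locally bounded prices, and with utility functions on ℝ which satisfy the Inada conditions and have reasonable asymptotic elasticity. We characterize the families of investors for which every market has a single class of strategies that contains all their optimizers and raises none of their value functions. For utilities bounded above, this happens exactly when their loss functions generate the same Orlicz space. If two investors have Orlicz spaces neither of which contains the other, there is a Brownian market in which, with identical beliefs and no capital, their optimal gains add up to the constant 1.

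## 1. Introduction and statement of results

This paper asks whether investors who face the same prices and hold the same beliefs can be regarded as choosing from the same set of trading strategies. Some restriction on strategies has been known to be necessary since [9]. For utility functions on the positive half-line, one restriction serves everybody: wealth must stay bounded below [10].

For utility functions on the whole line this class is too small to contain the optimizer. The articles [13] and [11], the second of which includes a bounded contingent claim, enlarge it by a closure operation built from the utility function. Two properties of the enlargement are singled out in [11]: it contains an optimal solution, and it leaves the supremum unchanged. Other classes were proposed in [6, 14, 12, 5, 2, 3], and the history of the question is told in [2]. These classes depend on the utility function as well.

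We determine when this dependence can be removed. The closest earlier result is an example in [14], where an exponential investor's optimal strategy ceases to be optimal when an unused asset is withdrawn. That example concerns one investor, two markets and a particular class. Here there are two investors and one market, and the conclusions apply to every class. Utility dependent superhedging prices of unbounded claims appear in [4].

Let $\mathcal U$ be the set of strictly concave, continuously differentiable $U:\mathbb R\to\mathbb R$ with $U'(-\infty)=\infty$, $U'(\infty)=0$ and

$$\liminf_{x\to-\infty}\frac{xU'(x)}{U(x)}>1,\qquad \limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1. \tag{1}$$

We normalize so that $U(0)>0$. Then $V(y)=\sup_x[U(x)-xy]$ is positive.

A *market* is a locally bounded semimartingale $S=(S_t)_{0\le t\le T}$ with values in some $\mathbb R^d$, on a filtered probability space satisfying the usual conditions, with $\mathcal F_0$ trivial. We write $\mathcal M^a$ and $\mathcal M^e$ for the absolutely continuous and the equivalent local martingale measures. The set $\mathcal M_V$ consists of those $Q\in\mathcal M^a$ with $E[V(dQ/dP)]<\infty$. We call $U$ *viable* if $\mathcal M_V\cap\mathcal M^e\ne\emptyset$. An expected utility is taken to be $-\infty$ when its negative part is not integrable.

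An investor with capital $x$ who is short a bounded claim $B$ has the value function

$$u(x;B)=\sup\{E[U(x+(H\cdot S)_T-B)]:\ H\cdot S\text{ is bounded below}\}.$$

For viable $U$ we use the following results of [11, Theorem 1.1], [14] and [12]. First,

$$u(x;B)=\min_{y>0,\ Q\in\mathcal M_V}\Big\{E\Big[V\Big(y\frac{dQ}{dP}\Big)\Big]+y(x-E_Q[B])\Big\}, \tag{2}$$

the minimizer $(\hat y,\hat Q)$ is unique, and $\hat Q\sim P$. Second, the optimal gain $\hat X=\hat X(x;B)$ satisfies

$$U'(x+\hat X-B)=\hat y\,\frac{d\hat Q}{dP},\qquad E[U(x+\hat X-B)]=u(x;B). \tag{3}$$

Third, $\hat X=(\hat H\cdot S)_T$, where $\hat H\cdot S$ is a $\hat Q$-martingale and a supermartingale under every $Q\in\mathcal M_V$. We call $\hat H$ an *optimal hedge*, and omit $B$ from the notation when $B=0$.

A set $\mathcal A$ of $S$-integrable strategies is *adequate* for $U$ if it has the two properties of [11]. That is, for all $x$ and all bounded $B$,

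$$\hat X(x;B)\in\{(H\cdot S)_T:H\in\mathcal A\},\qquad \sup_{H\in\mathcal A}E[U(x+(H\cdot S)_T-B)]=u(x;B). \tag{4}$$

Nothing else is required of $\mathcal A$. We say that $U_1$ *envies* $U_2$ in a market if both are viable and

$$E\big[U_1\big(x_1+\hat X_2(x_2;B_2)-B_1\big)\big]>u_1(x_1;B_1) \tag{5}$$

for some $x_1,x_2$ and bounded $B_1,B_2$. In that case no class is adequate for both investors.

The *loss function* of $U$ is $\Phi(x)=U(0)-U(-x^+)$. We write $U_1\preceq U_2$ if, for some $C>0$,

$$U_1'(-x)\le C\,U_2'(-Cx)\qquad\text{for all }x\ge0. \tag{6}$$

Over an atomless probability space this is the inclusion $L^{\Phi_2}\subseteq L^{\Phi_1}$ of Orlicz spaces. We call $U$ *moderate* if $U'(-2x)/U'(-x)$ is bounded on $x\geq 0$, as it is for power losses. We need one more condition on an ordered pair:

**(C)** For every $K\ge0$ there is an $\varepsilon>0$ such that, whenever $\min(c,L)$ is large enough,

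$$\Phi_1\big(\varepsilon\min(c,L)\big)\le U_2(c)+\frac{c\,U_2'(c)}{L\,U_2'(-L)}\,\Phi_1(L-K). \tag{7}$$

**THEOREM 1.1.** *Let $U_1,U_2\in\mathcal U$.*

(i) *If $U_1\preceq U_2$ or (C) holds, then there is no market in which $U_1$ envies $U_2$.*

(ii) *Otherwise $U_1$ envies $U_2$ in a market with two bounded risky assets, and with $B_1=B_2=0$.*

(iii) *If $U_2$ is bounded above or $U_1$ is moderate, then (C) fails, and in (ii) one can take $x_1=x_2$.*

**COROLLARY 1.2.** *Let $\mathcal V\subseteq\mathcal U$. Every market has a class which is adequate for all viable members of $\mathcal V$ if and only if each ordered pair from $\mathcal V$ satisfies (6) or (C). If the members of $\mathcal V$ are all bounded above, or all moderate, this holds if and only if their loss functions generate the same Orlicz space.*

The failure can be worse than (5), and it does not need an unusual price process. We say that $S$ has *property* (B) if, under some $Q_0\in\mathcal M^e$, the filtration carries a two-dimensional Brownian motion $(\beta,\beta')$ such that $\beta$ is a stochastic integral of $S$ and $[\beta',S]=0$. Examples are the Black–Scholes model with an untraded Brownian factor, and the usual stochastic volatility models with nonvanishing volatility and correlation in $(-1,1)$.

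**THEOREM 1.3.** *Let $U_1,U_2\in\mathcal U$.*

(i) *If $U_1\preceq U_2$ or $U_2\preceq U_1$, then in a market where both are viable, the sum of an optimal hedge for $U_1$ and one for $U_2$ is never an arbitrage.*

(ii) *If neither relation holds and $S$ has property (B), then there is a $P\sim Q_0$ under which both are viable and*

$$\hat X_1(0)+\hat X_2(0)=1\quad\text{a.s.}$$

In case (ii), no arbitrage-free convex class contains both optimizers. The next result treats envy when prices are continuous.

**THEOREM 1.4.** *Let $U_1,U_2\in\mathcal U$.*

(i) *Suppose that $U_1$ is moderate and $U_1\not\preceq U_2$. If $S$ has property (B), then $U_1$ envies $U_2$ under some $P\sim Q_0$, with $x_1=x_2$ and $B_1=B_2=0$.*

(ii) *Suppose that $U_1(x)=2-e^{-\gamma x}$ and that $\log U_2'(-x)=o(x)$ as $x\to\infty$. If*

$$\int_1^\infty\frac{\log U_2'(x)}{x^2}\,dx>-\infty, \tag{8}$$

*then $U_1$ envies $U_2$ in no market with continuous $S$. If (8) fails and $U_2$ is bounded above, then the conclusion of (i) holds.*

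Finally, the difficulty disappears in sufficiently regular markets, such as continuous markets with a bounded market price of risk.

**PROPOSITION 1.5.** *Suppose that some $Q_0\in\mathcal M^e$ has a density process $Z$ such that, for every $q>1$, the process $E[(Z_T/Z_t)^q\mid\mathcal F_t]$ is bounded. Then*

$$\mathcal A=\{H:\ \sup\nolimits_t(H\cdot S)_t^-\in L^r(P)\text{ for some }r>1\}$$

*is adequate for every viable $U\in\mathcal U$.*

**REMARKS 1.6.** (i) By Theorem 1.4(i), an investor with cubic losses can envy one with quadratic losses. Theorem 1.3(ii) applies when $U_1'(-x)=x^2$ and $U_2'(-x)=x^{2+\sin\log\log x}$ for large $x$. Condition (C) holds when $U_1$ is exponential, $\log U_2'(-x)=o(x)$ and $\liminf_{x\to\infty}xU_2'(x)>0$.

(ii) Jumps matter. Let $U_1$ be exponential, and let $U_2$ have quadratic losses and $U_2'(x)=x^{-2}$ for large $x$. Then envy occurs in some market, but in no continuous one.

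(iii) Incompleteness is essential. If $\mathcal M^a=\{Q\}$, then by (2) the strategies whose gains are $Q$-supermartingales are adequate for every viable investor.

(iv) Theorem 1.1 covers all pairs in $\mathcal U$. Within the smaller family of continuous markets our classification is not complete. Also, the measures $P$ in Theorems 1.3 and 1.4 have specially constructed drifts. We make no claim about a given stochastic volatility model with its usual drift.

## 2. Building a market around a prescribed optimizer

As in the counterexamples of [10] and [14], we first choose a terminal wealth and then choose $P$ to satisfy the first order condition. As in [8], the wealth process will be a true martingale under some martingale measures and not under others.

The letter $C$ denotes constants which may change from line to line. Put $J=(V')^+$, so that $J(U'(-x))=x$ for $x\ge0$. We have

$$\Phi(x)\le xU'(-x),\qquad xy\le\Phi(x)+V(y)\qquad(x,y\ge0), \tag{9}$$

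and $V(y)\le U(0)+yJ(y)$ for $y\ge U'(0)$. By [13, Corollary 4.2], for each $\lambda>0$,

$$V(\lambda y)\le CV(y),\qquad yJ(y)\le CV(y)\qquad(y>0). \tag{10}$$

By (1), there is an $r>1$ such that

$$\Phi(x)/x^r\text{ is nondecreasing for large }x. \tag{11}$$

Hence $U'(-x)$ grows at least like $x^{r-1}$. Note also that if $U_1\not\preceq U_2$, then for every $C$ the inequality in (6) fails at arbitrarily large $x$.

**LEMMA 2.1.** *Let $W$ be a random variable with $U(W)\in L^1(P)$ and $U'(W)=y\,dQ/dP$, where $Q\in\mathcal M^e$. Suppose that $W\in L^1(Q)$ and $E_Q[W]=x$. Then $U$ is viable. If also $u(x)\ge E[U(W)]$, then $x+\hat X(x)=W$.*

PROOF. Since $V(U'(W))=U(W)-WU'(W)$, the expression in (2) takes the finite value $E[U(W)]$ at $(y,Q)$. Thus $Q\in\mathcal M_V$ by (10). If $u(x)\ge E[U(W)]$, then $(y,Q)$ is the minimizer and (3) applies. ∎

The basic example is a short position in a stock which is worth $2^k$ at stage $k$. At each stage trading may be halted for good. Otherwise the price doubles or falls to zero. Under the martingale measure which never halts, the position is a doubling strategy. We shall arrange that this measure is integrable enough to constrain the first investor but not the second.

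A *ladder* generalizes this example. For all large $k$ it has a finite set $F_k$ of terminal states, a debt $d_k>0$ and a mass $m_k>0$, with $m_k\downarrow0$. On the disjoint union of the $F_k$ it has a function $W$ and measures $\alpha,\mu$ such that

$$\begin{aligned}
\alpha(F_k)&=m_k,&\int_{F_k}W\,d\alpha&=-m_kd_k,\\
\mu(F_k)&=m_k-m_{k+1},&\int_{F_k}W\,d\mu&=m_{k+1}d_{k+1}-m_kd_k.
\end{aligned} \tag{12}$$

Each $F_k$ contains one state $h_k$ with $W<0$ and $\mu=0$. At its other states $W\ge0$ and $\mu>0$. In particular $m_kd_k$ is nondecreasing and $d_k\to\infty$.

For a nonincreasing sequence $\eta_k\ge0$, put

$$\nu^\eta=(\eta_{k-1}-\eta_k)\alpha+\eta_k\mu\quad\text{on }F_k.$$

By (12), the total mass of $\nu^\eta$ on $\bigcup_{k\ge n}F_k$ is $\eta_{n-1}m_n$, and

$$\sum_{k=n}^N\int_{F_k}W\,d\nu^\eta=\eta_Nm_{N+1}d_{N+1}-\eta_{n-1}m_nd_n. \tag{13}$$

Given a sequence $\theta_k$ which decreases strictly to $0$, define

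$$p=\nu^\theta/U_2'(W),\qquad z=\mu/p.$$

A market *realizes the ladder from rung $n$* if $\Omega$ is partitioned into cells indexed by $\bigcup_{k\ge n}F_k$ in such a way that:

- the $P$-probabilities of the cells are proportional to $p$;
- under every $Q\in\mathcal M^a$ the law of the cells is of the form $\nu^\eta$;
- every $\nu^\eta$ of mass one arises from some $Q\in\mathcal M^a$ whose density $dQ/dP$ is constant on cells.

**LEMMA 2.2.** *Let $K\ge0$. Suppose that $z\ge1$ wherever $\mu>0$ and that, summing over all states,*

$$\sum p\,\big[U_2(W^+)+W^-U_2'(W)+\Phi_1(W^--K)\big]<\infty, \tag{14}$$

$$\sum\mu J_1(z)<\infty,\qquad\sum\mu J_2(z)=\infty. \tag{15}$$

*If $n$ is large, then $U_1$ envies $U_2$ in any market which realizes the ladder from rung $n$. One can take $x_2=-d_n$, $x_1=x_2+K$ and $B_1=B_2=0$.*

PROOF. Sums now run over $\bigcup_{k\ge n}F_k$. Put $\kappa=\sum p$, which is finite by (14).

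Suppose first that $\eta_k\to0$ and $W^-\in L^1(\nu^\eta)$. Since $m_kd_k$ is nondecreasing,

$$\eta_Nm_{N+1}d_{N+1}\le\sum_{k>N}(\eta_{k-1}-\eta_k)m_kd_k\le\sum_{k>N}\int_{F_k}W^-d\nu^\eta\longrightarrow0.$$

By (13), $W$ is then integrable with mean $-d_n$ under the normalization of $\nu^\eta$. By (14) this applies to $\nu^\theta=U_2'(W)\,p$. By (9) and (14), $U_2(W)\in L^1(P)$. Lemma 2.1 shows that $U_2$ is viable.

Now let $Q\in\mathcal M_{V_2}$ have law $\nu^\eta$. Jensen's inequality gives $\sum pV_2(\kappa\nu^\eta/p)<\infty$. Since $\nu^\eta/p\ge z\lim_k\eta_k$, a positive limit would give $\sum pzJ_2(z)<\infty$ by (10), contrary to (15). Hence $\eta_k\to0$. Also $W^-\in L^1(Q)$ by (9), and so $E_Q[W]=-d_n$.

The inequality $U_2(W)\le V_2(y\,dQ/dP)+yW\,dQ/dP$ and (2) now give $u_2(-d_n)\ge E[U_2(W)]$. By Lemma 2.1, $-d_n+\hat X_2(-d_n)=W$.

For the first investor take

$$\eta_k=1+\sum_{j>k}\frac{\theta_{j-1}-\theta_j}{U_2'(W(h_j))},\qquad\zeta=\nu^\eta/p.$$

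For large $k$ we have $1\le\eta_k\le2$. At $h_k$ we have $\zeta=1$. At the other states,

$$(\eta_{k-1}-\eta_k)\alpha\le\nu^\theta/U_2'(0)\le p,$$

so that $z\le\zeta\le3z$. By (10) and convexity,

$$\sum pV_1(\zeta)\le C\sum\big(p+\mu J_1(z)\big),$$

which tends to $0$ as $n\to\infty$. Since $\zeta$ is a multiple of the density of an element of $\mathcal M^e$, the function $U_1$ is viable, and (2) gives

$$\kappa\,u_1(K-d_n)\le\sum pV_1(\zeta)-(d_n-K)\eta_{n-1}m_n.$$

For large $n$ the right side is below a fixed negative number. On the other hand,

$$\kappa\,E[U_1(W+K)]\ge-\sum p\,\Phi_1(W^--K),$$

which tends to $0$. This proves (5). ∎

To work in a Brownian market, consider a binary tree whose internal nodes are *coins* or *bets*. Each bet has prescribed probabilities in $(0,1)$. The probabilities at coins are free. Assume that a leaf is reached almost surely, whatever the coin probabilities.

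**LEMMA 2.3.** *If $S$ has property (B), then the leaves can be identified with a partition of $\Omega$ into nonnull cells such that:*

(i) *any gain which is constant at coins, fair at bets and stopped at a finite depth is the terminal value of a bounded stochastic integral of $S$;*

(ii) *every $Q\in\mathcal M^a$ gives the bets their prescribed probabilities;*

(iii) *every choice of coin probabilities in $[0,1]$ is produced by some $Q\in\mathcal M^a$ with $dQ/dQ_0$ constant on cells.*

PROOF. Take $0=t_0<t_1<\cdots\uparrow T$, and make the move at depth $j$ during $(t_j,t_{j+1}]$. Decide a bet by whether the increment of $\beta$ exceeds a suitable level. Decide a coin by the sign of the increment of $\beta'$.

The conditional $Q_0$-probability of an outcome is a constant plus a bounded stochastic integral of $\beta$ or $\beta'$, respectively. This proves (i). It also proves (ii), because bounded integrals of $S$ are martingales under every $Q\in\mathcal M^a$.

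For (iii), let $L$ be the product, over the coins encountered, of twice the desired probability of the observed outcome. Then $E_{Q_0}[L]=1$, since a leaf is reached almost surely. The martingale $L_t=E_{Q_0}[L\mid\mathcal F_t]$ is a constant plus a stochastic integral of $\beta'$ on each $[0,t_j]$, and its paths are constant near $T$. Hence $[L,S]=0$, and $L\cdot Q_0\in\mathcal M^a$. ∎

When we use this lemma, $P$ is defined by prescribing the probabilities of the cells and taking $dP/dQ_0$ constant on each cell.

## 3. Proofs

The positive results all rest on one observation. Let $(y,Q)$ be the minimizer in (2) for $(U_1,x_1,B_1)$, let $Z=dQ/dP$, and let $X$ be a $Q$-supermartingale with $X_0=0$. Then

$$E[U_1(x_1+X_T-B_1)]\le E[V_1(yZ)]+yE_Q[x_1+X_T-B_1]\le u_1(x_1;B_1). \tag{16}$$

We also use the following consequence of [1]: a stochastic integral of a local martingale is a supermartingale if it is bounded below by a martingale.

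Theorem 1.1 will follow from the next three lemmas.

**LEMMA 3.1.** *Let $\hat H$ be an optimal hedge for a viable $U$. If $Q\in\mathcal M^a$ and $E_Q[J(dQ/dP)]<\infty$, then $\hat H\cdot S$ is a $Q$-supermartingale. In particular, if $U_1\preceq U_2$, then $\hat H_2\cdot S$ is a supermartingale under every $Q\in\mathcal M_{V_1}$.*

**LEMMA 3.2.** *Assume (C), and let $X=\hat H_2\cdot S$ for an optimal hedge $\hat H_2$. If $E[U_1(x_1+X_T-B_1)]>-\infty$, then $X$ is a supermartingale under every $Q\in\mathcal M_{V_1}\cap\mathcal M^e$.*

**LEMMA 3.3.** *Suppose that $U_1\not\preceq U_2$ and that (C) fails for the number $K$. Then some ladder and some sequence $\theta$ satisfy the hypotheses of Lemma 2.2, and can be realized from every rung by two bounded assets.*

PROOF OF LEMMA 3.1. Let $Z$ and $\hat Z$ be the densities of $Q$ and $\hat Q$. Since $V$ decreases up to $U'(0)$ and increases afterwards,

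$$V\big(\tfrac12(Z+\hat Z)\big)\le V(\hat Z/2)+V(\hat Z)+U(0)+ZJ(Z).$$

Thus $\frac12(Q+\hat Q)\in\mathcal M_V$. The process $\hat H\cdot S$ is a supermartingale under this measure and a martingale under $\hat Q$. It is therefore a supermartingale under $Q$.

Finally, (6) implies $J_2(y)\le CJ_1(Cy)$, so the last assertion follows from (10). ∎

PROOF OF LEMMA 3.2. Put $W=x_2+X_T-B_2$, and let $W_t=E_{\hat Q_2}[W\mid\mathcal F_t]$. Then $W_t-X_t$ is bounded. For a suitable $K$, the nonnegative function

$$\psi(w)=U_2(w^+)+\Phi_1(w^--K)$$

satisfies $\psi(W)\in L^1(P)$. Put $N_t=E[\psi(W)\mid\mathcal F_t]$, and take $\varepsilon$ from (C).

For large $d$, define

$$\Lambda=\tfrac12\Phi_1(\varepsilon d),\qquad g=\inf\{cU_2'(c):\ c\ge d,\ U_2(c)\le\Lambda\}.$$

The point $c=d$ belongs to this set, because $\Phi_1$ is superlinear. By (7),

$$\Lambda\,LU_2'(-L)\le g\,\Phi_1(L-K)\qquad(L\ge d), \tag{17}$$

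and in particular $g>0$. We claim that

$$(w+2d)U_2'(w)\ge g\big(1-\psi(w)/\Lambda\big)\qquad(w\in\mathbb R). \tag{18}$$

There are three cases.

- If $w\ge d$, then either the left side is at least $g$ or the right side is negative.
- If $|w|\le d$, then the left side is at least $dU_2'(d)\ge g$.
- If $w=-L<-d$, then the left side is at least $g-LU_2'(-L)$, and (17) applies.

Substitute $w=W$ in (18) and condition on $\mathcal F_t$. By (3), the left side becomes a positive multiple of $W_t+2d$. Hence $N_t\ge\Lambda$ on $\{W_t\le-2d\}$. Letting $d$ run through the large rationals gives

$$\Phi_1(\varepsilon W_t^-/2)\le C+2N_t.$$

Let $Z$ be the density process of $Q$. By (9) and Jensen's inequality,

$$\tfrac\varepsilon2Z_tW_t^-\le C+2N_t+E[V_1(Z_T)\mid\mathcal F_t].$$

The right side is a $P$-martingale, so its quotient by $Z$ is a $Q$-martingale. Thus $X$ is bounded below by a $Q$-martingale. ∎

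PROOF OF LEMMA 3.3. Let $F_k=\{g_k,e_k,h_k\}$, with $W$ equal to $c_k$, $0$ and $-L_k$ at these states. We construct the rungs inductively, together with an auxiliary measure $a$.

Put $A_1=1$ and $c_0=0$. For $k\ge2$ put

$$A_k=m_{k-1}d_{k-1}+c_{k-1}\big(m_{k-1}-\mu(e_{k-1})\big).$$

Once $d_k$ has been chosen, we set $m_k=A_k/(d_k+c_{k-1})$ and, for $k\ge2$,

$$\mu(g_{k-1})=m_{k-1}-\mu(e_{k-1})-m_k.$$

These definitions give the second line of (12), and $m_kd_k\le A_k$.

*The states $g_k$ and $h_k$.* Write $\delta=2^{-k}$. The failure of (C), with $\varepsilon=\delta/(2A_k)$, provides $c$ and $L$ with $d=\frac12\min(c,L)$ arbitrarily large and

$$U_2(c)+\frac{cU_2'(c)}{LU_2'(-L)}\Phi_1(L-K)<\Phi_1(\delta d/A_k)=:\frac{\delta}{\pi}. \tag{19}$$

Replacing $c$ by $2d$ if necessary, we may assume that $cU_2'(c)\le2dU_2'(2d)$. This preserves (19) and the value of $d$.

As $d\to\infty$ we have $\pi d\to0$, $m_k\to0$ and $\pi/m_k\to0$. Choose $(c_k,L_k,d_k)=(c,L,d)$ with $d$ so large that

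$$\pi d\le\delta,\qquad 4\pi\le m_k,\qquad m_k\le m_{k-1}/4\quad(k\ge2),$$

$$\frac{6U_2'(0)\pi}{m_k}\le\delta\min\Big(1,\ \min_{j<k}\frac{a(e_j)}{m_j}\Big). \tag{20}$$

Put $a(g_k)=\pi U_2'(c)$.

*The state $e_k$.* Since $U_1\not\preceq U_2$, there are arbitrarily large $x$ such that $y:=U_2'(-x/\delta)$ satisfies $2y<U_1'(-x)$. Put

$$\mu(e_k)=\delta/x,\qquad a(e_k)=\mu(e_k)U_2'(0)/(2y).$$

Take $x$ so large that $y\ge1$, $\mu(e_k)\le m_k/4$ and $a(e_k)\le a(g_k)$.

Now define $a(h_k)$ by the requirement $\int_{F_k}(W+d)\,da=0$. Since $c,L\ge2d$,

$$L\,a(h_k)\le4c\,a(g_k)\le8U_2'(0)\pi d,\qquad a(F_k)\le6U_2'(0)\pi. \tag{21}$$

This completes the inductive step.

*Verification.* On $F_k$ put $\alpha=m_ka/a(F_k)$, which gives the first line of (12). Put

$$\theta_k=\sum_{j>k}a(F_j)/m_j.$$

Then $\nu^\theta=a+\theta_k\mu$ on $F_k$. By (20) and (21), $\theta_km_k\le a(e_k)\le a(g_k)$, so that $a\le\nu^\theta\le2a$. Since $\mu(g_k)\ge m_k/2$, we obtain

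$$\pi\le p(g_k)\le2\pi,\qquad1\le z(g_k)\le m_k/\pi,\qquad y\le z(e_k)\le2y.$$

By (9) and the definition of $\pi$, we have $m_k/\pi\le U_1'(-\delta d/A_k)$. Hence

$$\mu(g_k)J_1(z(g_k))\le\delta,\qquad\mu(e_k)J_1(z(e_k))\le\delta,\qquad\mu(e_k)J_2(z(e_k))\ge1.$$

This proves (15). By (19) and (21),

$$p(g_k)U_2(c)\le2\delta,\qquad p(h_k)\Phi_1(L-K)\le4\delta,\qquad p(h_k)LU_2'(-L)\le8U_2'(0)\delta.$$

Also $\sum p<\infty$, because $p\le\mu$ at $g_k$ and $e_k$, and $p\le a/U_2'(0)$ at $h_k$. This proves (14).

*Realization.* Take $\Omega=\bigcup_{k\ge n}F_k$ with $P$ proportional to $p$, and take times $t_k\uparrow T$. At time $t_k$ it is revealed whether the state is $g_k$, $e_k$, $h_k$ or lies on a later rung.

Consider two probability vectors on these four outcomes. One is $\alpha/m_k$, with no mass on the last outcome. The other is $\mu/m_k$, with mass $m_{k+1}/m_k$ on the last outcome. Let the jumps of the two assets at $t_k$ be a basis for the orthogonal complement of these vectors, scaled to have size at most $2^{-k}$. The assets move at no other time, and they stop moving once the state is known.

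A probability vector makes both jumps fair exactly when it is a linear combination of the two vectors. Looking at $h_k$ and at the last outcome shows that the combination must be convex. If $s_k$ is the weight of the first vector, the resulting law is $\nu^\eta$ with $\eta_k=m_n^{-1}\prod_{j=n}^k(1-s_j)$. Every $\nu^\eta$ of mass one arises in this way. ∎

PROOF OF THEOREM 1.1 AND COROLLARY 1.2. Part (i) follows from (16) and Lemmas 3.1 and 3.2. Part (ii) follows from Lemmas 3.3 and 2.2.

For (iii), we show that (C) fails with $K=0$. If $U_2$ is bounded above, then $cU_2'(c)\to0$. So (7) fails if we first take $L$ large and then let $c\to\infty$. If $U_1$ is moderate, take $c=L\to\infty$. The right side of (7) is then $o(\Phi_1(c))$, while $\Phi_1(\varepsilon c)/\Phi_1(c)$ stays away from zero.

For the corollary, envy rules out a common adequate class. If there is no envy, the set of all optimal hedges of all viable members of $\mathcal V$ is adequate for each of them. ∎

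PROOF OF THEOREM 1.3. (i) If $U_1\preceq U_2$, then by Lemma 3.1 both gains processes are supermartingales under $\hat Q_1\sim P$.

(ii) We build a tree in which the two investors take turns in carrying a doubling strategy.

*Step 1: the wealths.* To each finite word $s$ in the letters $1,2$ we attach a pair of debts $a^s=(a_1^s,a_2^s)$, with $a^\emptyset=0$. Put $D^s=1+a_1^s+a_2^s$.

At node $s$, a coin selects a letter $i$, and a bet follows. With probability $q^{si}=D^s/D^{si}$ the bet is lost, and play moves to node $si$. Otherwise play ends at a leaf, also labeled $si$, with wealths

$$W^{si}=-a^s+\frac{q^{si}}{1-q^{si}}\,(a^{si}-a^s). \tag{22}$$

The bet is fair for both investors, and $W_1^{si}+W_2^{si}=1$.

Let $j$ be the letter other than $i$, and let $k$ be the length of $si$. Choose $a=a^{si}$ so that

$$U_j'(-a_j)=2^{-k}U_i'(-a_i),\qquad a_i\le2^{-k}a_j. \tag{23}$$

Since $U_i\not\preceq U_j$, this can be done with $a_i$ and $a_j/a_i$ both arbitrarily large. Indeed, for $C\ge2^k$ take a large $a_i$ with $U_i'(-a_i)>CU_j'(-Ca_i)$. The equation in (23) then forces $a_j>Ca_i$.

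As $a_j/a_i\to\infty$, (22) shows that $W_i^{si}\to-a_i^s$. We may therefore also require that $q^{si}\le\frac12$ and

$$a_l\ge a_l^s+2,\qquad U_l'(-a_l)\ge2^{k+2}\big(U_1'(0)+U_2'(0)\big)\quad(l=1,2), \tag{24}$$

$$W_i^{si}\le1-a_i^s,\qquad U_i'(W_i^{si})\ge\tfrac12U_i'(-a_i^s). \tag{25}$$

Play ends almost surely, whatever the coin probabilities, so Lemma 2.3 applies.

*Step 2: the probabilities.* For nonempty $s$ put $v^s=(U_1'(W_1^s),U_2'(W_2^s))$. By (22), (24) and (25), $W_i^{si}<W_i^s$ for $i=1,2$. Thus

$$W_1^{s1}<W_1^s<W_1^{s2}.$$

The ratio $U_2'(1-w)/U_1'(w)$ is strictly increasing in $w$. Hence $v^s$ is a combination of $v^{s1}$ and $v^{s2}$ with strictly positive coefficients.

We can therefore define positive multiples $n^s$ of $v^s$ recursively by $n^1=v^1$, $n^2=v^2$ and

$$n^{s1}+n^{s2}=b^s:=q^sn^s.$$

Put $b^\emptyset=n^1+n^2$, and define $p^s>0$ by $p^sv^s=(1-q^s)n^s$.

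For $l=1,2$, the measure $\nu_l=U_l'(W_l)\,p$ on the leaves is $b_l^\emptyset$ times the law given by the coin probabilities $n_l^{si}/b_l^s$. It gives mass $b_l^s$ to the set $R_s$ of leaves which can be reached from node $s$. Since $q^{si}D^{si}=D^s$, induction on $k$ gives

$$\sum_{|s|=k}b_l^sD^s=b_l^\emptyset. \tag{26}$$

*Step 3: estimates.* Debts increase along the tree. So by (25), at each leaf of $R_s$ we have $U_l'(W_l)\ge\frac12U_l'(-a_l^s)$, where $l$ is the last letter of that leaf. Therefore

$$p(R_s)\le\frac{2b_1^s}{U_1'(-a_1^s)}+\frac{2b_2^s}{U_2'(-a_2^s)}. \tag{27}$$

In particular $p$ is finite. Let $P$ give the cells probabilities proportional to $p$. By Lemma 2.3(iii), $U_l'(W_l)$ is a multiple of the density of some $Q_l\in\mathcal M^e$.

Let $s$ have length $k\ge2$ and last letter $i$. By (24) and (25), $U_i'(W_i^s)\ge2^k(U_1'(0)+U_2'(0))$. Thus $W_i^s<0<W_j^s$, and so $b_j^s\le2^{-k}b_i^s$.

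Together with (23) and (27), this gives $p(R_s)\le4b_i^s/U_i'(-a_i^s)$. Using (9) and (23), we obtain for $l=1,2$

$$b_l^sa_l^s\le2^{-k}b_i^sD^s,\qquad p(R_s)\Phi_l(a_l^s)\le4\cdot2^{-k}b_i^sD^s.$$

It follows from (26) that

$$\sum_{|s|=k}b_l^sa_l^s\le C2^{-k},\qquad\sum_{|s|=k}p(R_s)\Phi_l(a_l^s)\le C2^{-k}. \tag{28}$$

*Step 4: optimality.* Since $W^{si}\ge-a^s$, the first bound in (28) gives $W_l^-\in L^1(\nu_l)$. Since the bets are fair, the integral of $W_l$ with respect to $\nu_l$ over the leaves of length at most $k$ equals $\sum_{|s|=k}b_l^sa_l^s$. This tends to $0$. Hence $W_l\in L^1(Q_l)$ and $E_{Q_l}[W_l]=0$.

By (9), $\Phi_l(W_l^-)\in L^1(P)$. As $W_1+W_2=1$, both $W_l$ are $P$-integrable. Hence $U_l(W_l)\in L^1(P)$.

Stopping after $k$ rounds gives a bounded gain equal to $W_l$ on the leaves of length at most $k$, and to $-a_l^s$ on $R_s$ for $|s|=k$. By Lemma 2.3(i) and the second bound in (28), $u_l(0)\ge E[U_l(W_l)]$. Lemma 2.1 now shows that both utilities are viable and that $\hat X_l(0)=W_l$. ∎

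PROOF OF THEOREM 1.4. For the negative statements we use ladders with $d_k=2^k$ and $F_k=\{g_k,h_k\}$. Given $c_k\ge0$ and $z_k\ge1$, put

$$W(g_k)=c_k,\qquad W(h_k)=-2^k,\qquad\frac{m_{k+1}}{m_k}=\frac{c_k+2^k}{c_k+2^{k+1}},$$

$$\alpha(h_k)=m_k,\qquad\mu(g_k)=\mu_k=m_k-m_{k+1},\qquad\theta_k=U_2'(c_k)/z_k.$$

Then (12) holds and $z(g_k)=z_k$. If $m_k\to0$, Lemma 2.3 realizes this ladder from every rung: a coin decides between $h_k$ and a bet, and the bet decides between $g_k$ and the next rung.

So Lemma 2.2 applies with $K=0$ provided that $m_k\to0$, that $\theta_k$ decreases strictly to $0$, that $U_2(c_k)$ is bounded, and that

$$\sum\mu_kJ_1(z_k)<\infty,\qquad\sum\mu_kJ_2(z_k)=\infty, \tag{29}$$

$$\sum\theta_{k-1}m_k2^k\Big(1+\frac{U_1'(-2^k)}{U_2'(-2^k)}\Big)<\infty. \tag{30}$$

*Part* (i). Take $c_k=0$ and $m_k=2^{-k}$. Choose $x_j\ge1$ with $U_1'(-x_j)>U_2'(-4^jx_j)$, and let $k_j=\lfloor\log_2(4^jx_j)\rfloor$. Put

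$$w_k=\sum_{i=1}^k\frac{2^i}{i^2}+\sum_{j:\,k_j\le k}x_j,\qquad z_k=U_1'(-w_k).$$

Then $\sum2^{-k}w_k<\infty$ and $J_2(z_{k_j})\ge2^{k_j}$, which gives (29).

Since $U_1$ is moderate and $w_{k-1}\ge2^k/(2k^2)$, the ratio $U_1'(-2^k)/z_{k-1}$ grows at most polynomially in $k$. Both $U_1'(-2^k)$ and $U_2'(-2^k)$ grow at least geometrically, by (11). This gives (30).

*Part* (ii). We first restate (8). Fix $a,b>0$, and for large $k$ define $c_k>0$ by $U_2'(c_k)=be^{-a2^k}$. Then

$$\sum_k\frac{2^k}{c_k}=\int_0^\infty\frac1{x^2}\sum_{k:\,c_k\le x}2^k\,dx.$$

For large $x$ the inner sum is comparable to $-\log U_2'(x)$. Thus

$$\text{(8) holds if and only if }\sum_k2^k/c_k<\infty. \tag{31}$$

Suppose that (8) fails and that $U_2$ is bounded above. Take $a=3\gamma$ and $b=1$. Then $m_k\to0$ by (31). Condition (30) holds for any $z_k\ge1$, since $\theta_{k-1}\le\exp(-\frac32\gamma2^k)$.

Our assumption on $U_2$ gives $J_2(z)/\log z\to\infty$. We can therefore choose $k_1<k_2<\cdots$ such that $\lambda_j=2^{-j}/m_{k_j}$ satisfies $J_2(e^{\lambda_j})\ge2^j\lambda_j$. Put

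$$\log z_k=\sum_{j:\,k_j\le k}\lambda_j.$$

Then $\sum\mu_k\log z_k=1$, while $\sum_{k\ge k_j}\mu_kJ_2(z_k)\ge1$ for every $j$. This gives (29), and Lemma 2.2 applies.

Now suppose that (8) holds and that $S$ is continuous. Let $X=\hat H_2\cdot S$ and $Y=d\hat Q_2/dP$, and let $Q$ and $Z$ be as in (16). We may assume that $E[e^{\gamma X_T^-}]<\infty$, since otherwise the left side of (5) is $-\infty$. By (16) it suffices to prove that $M=\sup_tX_t^-$ is $Q$-integrable.

By (3) and the assumption on $U_2$, we have $Y\le Ce^{\gamma X_T^-/2}$. Thus $e^{\gamma X_T^-/2}\in L^1(\hat Q_2)$, and Doob's inequality gives $\hat Q_2(M\ge d)\le Ce^{-\gamma d/2}$. Hence

$$P\big(M\ge d,\ Y>e^{-\gamma d/4}\big)\le Ce^{-\gamma d/4}.$$

The $Q$-probability of this event is at most

$$G(d)=Ce^{-\gamma d/8}+Q(\log Z>\gamma d/8).$$

Since $Q$ has finite entropy, $\sum2^kG(2^k)<\infty$.

By (3) and (31), for large $k$ there are numbers $c_k'>0$ with $\sum2^k/c_k'<\infty$ such that $Y\le e^{-\gamma2^k/4}$ implies $X_T\ge c_k'$.

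Put $r_k=E_Q[\min(M,2^k)]$, and stop $X$ when it first reaches $-2^{k+1}$. By continuity the stopped process is bounded below, so it is a $Q$-supermartingale. The positive part of its terminal value therefore has mean at most $r_{k+1}$. Markov's inequality gives

$$Q(2^k\le M<2^{k+1})\le G(2^k)+r_{k+1}/c_k'.$$

Choose a large $k_0$ with $\sum_{k\ge k_0}2^{k+1}/c_k'\le\frac12$. Note that $\min(2^{k+1},2^n)\,r_{k+1}\le2^{k+1}r_n$. Consequently

$$r_n\le2^{k_0}+\sum_{k\ge k_0}\min(2^{k+1},2^n)\Big(G(2^k)+\frac{r_{k+1}}{c_k'}\Big)\le C+\frac{r_n}2.$$

Thus $r_n$ is bounded, and $M\in L^1(Q)$. ∎

PROOF OF PROPOSITION 1.5. We use a weighted maximal inequality of the kind studied in [7]. Let $X=H\cdot S$, where $H$ either belongs to $\mathcal A$ or is an optimal hedge for $U$.

The process $X$ is a $Q_0$-supermartingale. In the first case this follows from Hölder's inequality and [1]. In the second case it follows from Lemma 3.1, because $J$ grows at most polynomially by (11).

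Suppose that $E[U(x+X_T-B)]>-\infty$. Put $b=|x|+\|B\|_\infty$ and $\xi=(X_T+b)^-$, so that $E[\Phi(\xi)]<\infty$. Take $r$ as in (11) and $1<s<r$. By Hölder's inequality, for some constant $C_0$,

$$(X_t+b)^-\le E_{Q_0}[\xi\mid\mathcal F_t]\le C_0\,E[\xi^s\mid\mathcal F_t]^{1/s}.$$

Put $M=\sup_t(X_t+b)^-/(2C_0)$. Doob's inequality gives

$$P(M>w)\le w^{-s}E[\xi^s;\ \xi>w].$$

By (11) and integration by parts, $\int_{w_0}^{v}w^{-s}\,d\Phi(w)\le Cv^{-s}\Phi(v)$ for $v\ge w_0$, provided $w_0$ is large. Fubini's theorem now gives

$$E[\Phi(M)]\le C+CE[\Phi(\xi)]<\infty.$$

In particular $M\in L^r(P)$, so every optimal hedge belongs to $\mathcal A$. By (9), $M$ is also integrable under every $Q\in\mathcal M_V$. Hence $X$ is a supermartingale under every such $Q$, and (16) gives the second property in (4). ∎
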